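# Multitask Coactive Learning without Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask coactive learning relies on knowing which of $M$ experts supplied each correction. We ask whether a short list of suggestions can replace this identifier, and how long the list must be. The obvious answer, one suggestion per expert, is wrong. With $M$ suggestions the average expert effort over $T$ rounds can be driven to zero, but even with $2M-2$ suggestions it cannot decrease as any power of $T$. This holds for every learner and for arbitrarily similar experts. With $5M$ suggestions, a deterministic learner attains the optimal rate of a learner that sees the identifiers, up to a factor $O(\sqrt{\log M})$. For fixed $M$ and $D$ features, the worst-case total effort falls from $D^{\Omega(\log D)}$ to $O(\sqrt D)$ between these two list lengths. The learner treats its hypotheses about the experts as voters and presents a committee that no single solution defeats too often.

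## 1 Introduction

A coactive learner proposes a solution, watches an expert improve it, and tries to make future improvements unnecessary [Shivaswamy and Joachims, 2012]. Goetschalckx *et al.* [2015] study this protocol with $M$ experts whose preferences differ. Their `balanced` Perceptron has average effort $O(\sqrt{M/T})$, provided it is told who is present in each round. For their `global` Perceptron, which ignores this information, the bound stays above a constant determined by the disagreement among the experts.

Consider a route planner that keeps no accounts. It cannot satisfy both a hurried driver and a sightseer with one route, but it can display several. A driver who likes none of them draws a better one and submits it unsigned. If the planner knew the $M$ preference vectors, $M$ routes would satisfy everybody. How many does it need in order to *learn* to satisfy everybody?

We find three regimes. For fixed $M\ge2$ and any fixed positive amount of permitted disagreement, the best dimension-free guarantee with $L$ suggestions is as follows.

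| List length | Average effort after $T$ rounds |
|---|---|
| $L<M$ | $\Theta(1)$ |
| $M\le L\le 2M-2$ | between $e^{-O(\sqrt{\log T})}$ and $O(1/\log T)$ |
| $L\ge 5M$ | $\Theta(1/\sqrt T)$ |

The main contribution is the separation between the last two rows. A list that is long enough to represent the population need not be long enough to learn it at a polynomial rate, because one expert can cover for another by submitting the same correction. Lengthening the list by a constant factor removes almost the whole cost of anonymity.

The results concern effort, and our learner is not computationally efficient. We do not locate the transition inside $2M-1\le L\le5M$.

## 2 Related Work

Raman and Joachims [2013] study coactive learning from unidentified users, with the aim of maximizing the average utility of the population. We ask instead that the effort of all users become negligible. For that objective, the closest result is the non-vanishing bound for `global` in [Goetschalckx *et al.*, 2015].

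With identifiers, multitask kernels give total cost $O(\sqrt{(1+\delta M)T})$, where $\delta$ measures disagreement [Cavallanti *et al.*, 2010; Cesa-Bianchi *et al.*, 2022]. For one expert in dimension $D$, the optimal horizon-free order is now known to be $\sqrt D$ [Sakaue, 2026; Gupta *et al.*, 2026]. Running the latter algorithm once per identified expert gives $O(M\sqrt D)$. We obtain both multitask bounds without identifiers, up to $O(\sqrt{\log M})$. Lists appear in local contextual recommendation [Gollapudi *et al.*, 2021], which has one hidden utility, and in list classification [Moran *et al.*, 2023], which reveals a correct label.

Our list rule uses the undominated committees of Elkind *et al.* [2015]. Their existence at constant size is due to Jiang *et al.* [2020], with improvements by Charikar *et al.* [2025] and Song *et al.* [2025]. Our lower bound starts from the cyclic elections of Elkind *et al.* There a challenger fails with probability about the inverse of the cycle length, which is too often for our purpose. The new step makes the failure probability smaller than every power of the utility margin.

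Our potential is an information projection [Csiszár, 1975] integrated over noise levels, in the spirit of chained mutual information [Asadi *et al.*, 2018]. Dewasurendra [2026] and Sakaue [2026] use other multiscale methods for a single expert.

## 3 Problem Statement and Notation

Each problem $x$ has a finite set of solutions, with features $\phi(x,y)\in\mathbb R^D$ of norm at most $R$. There are $M\ge2$ experts. Their preference vectors form a *profile* $U^*$ in the compact set
$$\mathcal U=\{(u_1,\dots,u_M):\ \|u_i\|=1,\ u_i\cdot u_j\ge1-\delta\ \text{ for all } i,j\}.$$
The upper bounds allow any $\delta\in[0,2]$. The lower bounds are stated for $\delta\in(0,1]$.

In round $t$, an expert $a(t)$ poses a problem $x_t$. The learner sees $x_t$ but not $a(t)$, and presents a nonempty list $S_t$ of at most $L$ solutions. The expert may accept, in which case $C_t=0$ and nothing else is reported. Otherwise she spends effort $C_t>0$ on a correction $y'_t$ satisfying
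$$u^*_{a(t)}\cdot\phi(x_t,y'_t)\ \ge\ \max_{c\in S_t}u^*_{a(t)}\cdot\phi(x_t,c)+\kappa C_t,\tag{1}$$
and the learner sees $y'_t$ and $C_t$. For $L=1$, this is the improvement condition of Goetschalckx *et al.* [2015]. Section 6 shows that observing $C_t$ is necessary.

All costs scale with $R/\kappa$, so we set $R=\kappa=1$. Then $C_t\le2$. The learner knows $M$, $D$, $\delta$ and $T$. Let $\mathcal A_T(M,L)$ be the minimax expected value of $\frac1T\sum_tC_t$. Here learners may randomize, and the worst case is over dimensions, profiles, problems, arrival orders and responses.

For the current problem, define the *gain* of $y$ over $S$ under a profile $U$ by
$$g(S,y;U)=\max_i\ \min_{c\in S}\ u_i\cdot\big(\phi(x,y)-\phi(x,c)\big).$$
An unsigned correction tells the learner that $g(S_t,y'_t;U^*)\ge C_t$.

Given a distribution $\nu$ on profiles, call $S$ **$(\varepsilon,\gamma)$-safe** if
$$\nu\{U:\ g(S,y;U)\le\gamma\}\ge\varepsilon\quad\text{for every solution }y.$$
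Any correction of a safe list that costs more than $\gamma$ refutes at least an $\varepsilon$ fraction of $\nu$.

## 4 Committee-based Learner

The learner keeps the most spread-out distribution on the profiles that have not been refuted. Spread is measured after adding noise.

Let $G_0,\dots,G_M$ be independent standard Gaussian vectors in $\mathbb R^D$. For $U\sim\nu$ and $\sigma>0$, let $\nu^\sigma$ be the law of
$$(u_i+\sigma G_0+\sigma G_i)_{i\le M}.$$
The shared and individual noise terms correspond to the shared and individual weights of `balanced`. Let $Q^\sigma$ be the law of
$$\Big(\sqrt{\sigma^2+1/D}\;G_0+\sqrt{\sigma^2+\delta/D}\;G_i\Big)_{i\le M}.$$
For a parameter $\sigma_0\ge0$, put
$$F(\nu)=\int_{\sigma_0}^\infty \mathrm{KL}(\nu^\sigma\,\|\,Q^\sigma)\,d\sigma .$$

**Algorithm 1** Anonymous Coactive Learner $(\varepsilon,\gamma,\sigma_0)$

Set $\mathcal V_1=\mathcal U$. In round $t$:

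1. Let $\nu_t$ minimize $F$ among distributions on $\mathcal V_t$.
2. Receive $x_t$ and present a list $S_t$ that is $(\varepsilon,\gamma)$-safe for $\nu_t$.
3. After a correction, set $\mathcal V_{t+1}=\{U\in\mathcal V_t: g(S_t,y'_t;U)\ge C_t\}$. Otherwise set $\mathcal V_{t+1}=\mathcal V_t$.

Each $\mathcal V_t$ is compact and contains $U^*$. Relative entropy is weakly lower semicontinuous, and by Fatou's lemma so is $F$. Hence the minimizer in step 1 exists.

We use two instances of the algorithm.

- **`committee`** has $L=5M$, $\varepsilon=1/100$ and $\gamma=0$.
- **`minimal`** has $L=M$, $\varepsilon=M^{-N}$ and $\gamma=2M/N$, for an integer $N\ge1$.

It remains to show that step 2 can be carried out. An *election* is a distribution on linear orders (voters) of a finite set. Let $\alpha_L$ be the least number such that every election has a set $S$ of at most $L$ candidates with
$$\Pr[\text{the voter ranks } y \text{ above all of } S]\le\alpha_L\quad\text{for every }y.$$
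Put $\alpha_0=1$.

The next lemma is known, with the slightly better constant $4.9108\ldots$ (see [Colinot and Newman, 2026]). For completeness we prove it from the lottery of Song *et al.* [2025] (see also [Charikar *et al.*, 2026]) and the recursion of Jiang *et al.* [2020].

**Lemma 1.** *For all $L\ge1$, $\alpha_L\le4.95/L$. Also $\alpha_5<0.47$.*

*Proof.* Fix $\beta\in(0,1)$ and a small $\eta>0$. Let $h:[0,1]\to[0,1]$ be continuous, equal to $1$ up to $\beta$ and to $0$ from $\beta+\eta$ on. For a distribution $p$ on candidates, put
$$\pi(y,p)=\mathbb E_v\,h\big(p\{c:c\succeq_v y\}\big).$$
For each voter $v$, the candidates with a nonzero term form a top segment of mass at most $\beta+\eta$. Thus $\sum_yp(y)\pi(y,p)\le\beta+\eta$. By Kakutani's theorem, some $p$ is supported on the maximizers of $\pi(\cdot,p)$. For this $p$, we have $\pi(y,p)\le\beta+\eta$ for all $y$.

Say that $S$ *covers* $v$ if it meets her shortest top segment of mass at least $\beta$. Sampling $k$ candidates from $p$ shows that some $S$ of size at most $k$ leaves at most $(1-\beta)^k$ of the voters uncovered. A covered voter who ranks $y$ above all of $S$ has $p\{c:c\succeq_vy\}<\beta$, so such voters have mass at most $\beta+\eta$. Spending the other $L-k$ places on the uncovered voters and letting $\eta\to0$ gives
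$$\alpha_L\le\beta+(1-\beta)^k\alpha_{L-k}.$$

In particular $\alpha_5\le\frac13+(\frac23)^5<0.47$, and the claim is trivial for $L\le4$. For $L\ge6$, take $k=\lceil2L/3\rceil$, so that $z=k/L\in[\frac23,\frac34]$. Put $b=\ln\frac{4.95z}{1-z}$ and $\beta=b/k$. Induction gives $\alpha_L\le(b+1)/(zL)$. Finally, $b+1\le4.95z$ at both endpoints of the interval, and hence throughout it by convexity of $b$. □

**Lemma 2.** *For every problem and every $\nu$, the lists required by `committee` and `minimal` exist. When $M=2$, five suggestions suffice for `committee`.*

*Proof.* For `committee`, draw $U\sim\nu$ and a uniform index $i$. Rank the solutions by $u_i$, breaking ties in a fixed order, and take $S$ from Lemma 1. By a union bound over experts, every $y$ has
$$\nu\{g(S,y;U)>0\}\le M\alpha_L\le0.99 .$$

For `minimal`, suppose that every list $S=(c_1,\dots,c_M)$, with repetitions allowed, has a challenger $y(S)$ with $\nu\{g(S,y(S);U)\le\gamma\}<M^{-N}$. Build an $M$-ary tree of depth $N$ from an arbitrary list, where the $i$th child of $S$ replaces $c_i$ by $y(S)$. There are fewer than $M^N$ internal nodes, so some profile $U$ has $g(S,y(S);U)>\gamma$ at all of them.

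Descend the tree, always taking an index $i$ that attains the maximum in $g$. Each step raises $\sum_iu_i\cdot\phi(x,c_i)$ by more than $\gamma$. The total rise exceeds $N\gamma=2M$, which is impossible for a quantity in $[-M,M]$. □

## 5 Average Cost Bounds

### 5.1 General Case

Define
$$H(\sigma)=\frac D2\ln\Big(1+\frac1{D\sigma^2}\Big)+\frac{MD}2\ln\Big(1+\frac\delta{D\sigma^2}\Big).$$
From $\ln(1+z)\le z$ and $\int_0^\infty\ln(1+z^2/\sigma^2)\,d\sigma=\pi z$ for $z\ge0$, we get
$$\int_{\sigma_0}^\infty H\le\frac{1+\delta M}{2\sigma_0},\qquad \int_0^\infty H=\frac\pi2(1+M\sqrt\delta)\sqrt D.\tag{2}$$

**Theorem 1.** *Let $\Lambda=16\sqrt{\ln(8ML/\varepsilon)}$. If safe lists of length at most $L$ always exist, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^TC_t\ \le\ 2\gamma+\Lambda\sigma_0+\frac{4\Lambda}{\varepsilon^2T}\int_{\sigma_0}^\infty H(\sigma)\,d\sigma .$$

*Proof.* We bound the potential from above and then show that effort makes it grow.

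*Upper bound.* Fix $U\in\mathcal U$ and let $\bar u=\frac1M\sum_iu_i$. Then $1-\delta\le\|\bar u\|^2\le1$, so
$$\sum_i\|u_i-\bar u\|^2=M(1-\|\bar u\|^2)\le M\delta .$$
For a vector $v$ and $s\ge0$, the Gaussian formula gives
$$\mathrm{KL}\big(\mathcal N(v,\sigma^2I)\,\|\,\mathcal N(0,(\sigma^2+\tfrac sD)I)\big)=\frac D2\ln\Big(1+\frac s{D\sigma^2}\Big)+\frac{\|v\|^2-s}{2(\sigma^2+s/D)}.$$
Apply this to $\bar u$ with $s=1$ and to each $u_i-\bar u$ with $s=\delta$. The sum is at most $H(\sigma)$. Data processing under $(z_0,\dots,z_M)\mapsto(z_0+z_i)_i$ gives $\mathrm{KL}(\nu^\sigma\|Q^\sigma)\le H(\sigma)$ when $\nu$ is the point mass at $U$. Convexity extends this to every $\nu$ on $\mathcal U$. Hence
$$0\le F(\nu)\le\int_{\sigma_0}^\infty H.\tag{3}$$

*Growth.* For distributions $P,P'$ with midpoint $\bar P$,
$$\mathrm{KL}(P\|Q)+\mathrm{KL}(P'\|Q)=2\,\mathrm{KL}(\bar P\|Q)+\mathrm{KL}(P\|\bar P)+\mathrm{KL}(P'\|\bar P).$$
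By Pinsker's inequality, the last two terms sum to at least $\mathrm{TV}(P,P')^2$. The midpoint of $\nu_t$ and $\nu_{t+1}$ is supported on $\mathcal V_t$, so its potential is at least $F(\nu_t)$. Therefore
$$F(\nu_{t+1})-F(\nu_t)\ \ge\ \int_{\sigma_0}^\infty\mathrm{TV}(\nu_t^\sigma,\nu_{t+1}^\sigma)^2\,d\sigma\ \ge\ 0.\tag{4}$$

*Effort forces growth.* Suppose $C_t>2\gamma$, and write $g(\cdot)=g(S_t,y'_t;\cdot)$. Adding the noise changes $g$ by at most
$$\sigma\max_{i\le M,\ c\in S_t}\big|(G_0+G_i)\cdot(\phi(x_t,y'_t)-\phi(x_t,c))\big| .$$
The maximum involves at most $ML$ centered Gaussians of variance at most $8$. It is less than $\Lambda/4$ except with probability at most $2MLe^{-\Lambda^2/256}=\varepsilon/4$.

Under $\nu_{t+1}$ we have $g\ge C_t$ surely. Under $\nu_t$, safety gives $g\le C_t/2$ with probability at least $\varepsilon$. So for $\sigma\le C_t/\Lambda$,
$$\nu_{t+1}^\sigma\{g>\tfrac34C_t\}\ge1-\tfrac\varepsilon4,\qquad \nu_t^\sigma\{g>\tfrac34C_t\}\le1-\tfrac{3\varepsilon}4 .$$
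The total variation distance is thus at least $\varepsilon/2$ for these $\sigma$, and (4) gives
$$C_t\le\Lambda\sigma_0+\frac{4\Lambda}{\varepsilon^2}\big(F(\nu_{t+1})-F(\nu_t)\big).$$
Every other round costs at most $2\gamma$ and does not decrease $F$. Summing and applying (3) finishes the proof. □

### 5.2 `committee`

**Theorem 2.** *With $5M$ suggestions (five if $M=2$) and $\sigma_0=\sqrt{(1+\delta M)/T}$, `committee` has*
$$\frac1T\sum_{t=1}^TC_t=O\left(\sqrt{\frac{(1+\delta M)\ln M}{T}}\right).$$
*With $\sigma_0=0$, it has $\sum_{t=1}^TC_t=O\big((1+M\sqrt\delta)\sqrt{D\ln M}\big)$ for all $T$.*

*Conversely, $\mathcal A_T(M,L)=\Omega(\sqrt{(1+\delta M)/T})$ for every $L$ and $T\ge M$, even if identifiers are revealed. All implied constants are absolute.*

*Proof.* The upper bounds follow from Lemma 2, Theorem 1 and (2), since $\Lambda=O(\sqrt{\ln M})$.

For the converse, let the experts arrive in rotation, and give each of them $N=\lceil T/M\rceil$ private blocks of $2L$ coordinates. Her vector has weight $\sqrt{\delta/N}$ on one uniformly random coordinate of each of her blocks, and weight $\sqrt{1-\delta}$ on a coordinate common to all experts. At each visit, the solutions are the unit vectors of her next block. The list misses the good one with probability at least $1/2$, and she then supplies it at cost $\sqrt{\delta/N}$. The expected average cost is at least $\frac12\sqrt{\delta M/(2T)}$.

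The same construction with identical experts, $T$ shared blocks and weights $1/\sqrt T$ gives $1/(2\sqrt T)$. Take the larger of the two bounds. □

At this list length, revealing the identifiers can therefore improve the minimax cost by at most a factor $O(\sqrt{\ln M})$. The benefit of similarity among the experts also survives anonymity.

### 5.3 `minimal`

**Theorem 3.** *For $L\ge M$ and $T\ge2$, $\mathcal A_T(M,L)=O(M\ln M/\ln T)$.*

*Proof.* If $T<M^8$, use $C_t\le2$. Otherwise run `minimal` with $N=\lfloor\ln T/(8\ln M)\rfloor$ and $\sigma_0=T^{-1/2}$. Then $\gamma=O(M\ln M/\ln T)$, $\varepsilon\ge T^{-1/8}$ and $\Lambda=O(\sqrt{\ln T})$. By (2), the last two terms in Theorem 1 are $O(MT^{-1/4}\sqrt{\ln T})$. □

We next show that no learner can turn this into a polynomial rate, even with almost twice as many suggestions.

### 5.4 Lower Bounds for Short Lists

If a correction can be computed from the list alone, it teaches the learner nothing. The following lemma reduces the lower bounds to finding such corrections.

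**Lemma 3.** *Let $Y$ be a finite set with features $\psi(y)\in\mathbb R^d$ of norm at most $B_1$. Let $v_1,\dots,v_M$ be random, entrywise nonnegative vectors of norm at most $B_2$. Suppose there is a deterministic map $S\mapsto y(S)$ such that, for each list $S$ of length at most $L$, with probability at least $1-p$ some $i$ satisfies*
$$v_i\cdot\psi(y(S))\ \ge\ 1+\max_{c\in S}v_i\cdot\psi(c).\tag{5}$$
*If $Tp\le1/2$, every learner has expected average cost at least $\sqrt\delta/(2MB_1B_2)$ on some instance of dimension $d+1$. The instance repeats one problem, and the experts arrive independently and uniformly.*

*Proof.* Add a coordinate $e_0$, and set
$$\phi=\frac{\psi}{B_1},\qquad u^*_i=\frac{\sqrt\delta}{B_2}\,v_i+\sqrt{1-\frac{\delta\|v_i\|^2}{B_2^2}}\;e_0 .$$
This profile lies in $\mathcal U$. Given $S_t$, designate the least $i$ satisfying (5), if there is one. If she arrives, she submits $y(S_t)$ at cost $C=\sqrt\delta/(B_1B_2)$, which obeys (1). Everyone else accepts.

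Compare this with an ideal process that returns $(y(S_t),C)$ whenever an independent coin of bias $1/M$ lands heads. The two processes can be coupled to agree until a list has no designated expert. The ideal process is independent of $(v_i)$. Conditional on its entire run, all $T$ of its lists therefore have a designated expert with probability at least $1-Tp\ge1/2$. Its expected average cost is $C/M$, so that of the real process is at least $C/(2M)$. Some value of $(v_i)$ attains at least this mean. □

Against a deterministic learner, we may instead let the designated expert arrive in every round. Nobody ever accepts, so in that case the bound does not depend on acceptances being silent.

**Theorem 4.** *If $L<M$, then $\mathcal A_T(M,L)\ge\sqrt\delta/(2M)$. If $L\le2M-2$, then for every $T$,*
$$\mathcal A_T(M,L)\ \ge\ \frac{\sqrt\delta}{(2M)^{11}}\exp\Big(-8\sqrt{\ln(2M)\ln(2T)}\Big).$$
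*Moreover, for fixed $M$ and $\delta$ and $L\le2M-2$, every learner can be forced to incur expected total cost $D^{\Omega(\log D)}$ in dimension $D$.*

The construction has $M-1$ *specialists* and one *generalist*. Each specialist likes one type of solution. If the list has just one solution of her type, she improves it by advancing a cyclic dial. This fails when the dial passes a hidden position, and the failure would be informative. In exactly that case the generalist submits the same correction, because it carries a large weight on a feature that she then values. To beat everything else on the list, the correction also inherits the weights of the listed solutions. Inherited weights fade, which keeps the feature vectors short.

*Proof.* For $L<M$, take $\psi(j)=v_j=e_j$ for $j\in[M]$, and let $y(S)$ be any unlisted solution. Lemma 3 applies with $p=0$ and $B_1=B_2=1$.

For the other claims we may assume $L=2M-2$. Fix an integer $k\ge1$ and put
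$$K=L+1\ge3,\qquad W=K^{2k},\qquad n=W^2 .$$

*Solutions.* A *mark* is a pair in $E=[W]\times\mathbb Z_n$, consisting of a dial and a position. A *load* is a function $\lambda:E\to\{0,\dots,2k\}$ such that
$$\#\{e:\lambda(e)\ge2k-i\}\le K^i\qquad(0\le i\le2k-1).\tag{6}$$
A solution is any triple $(j,r,\lambda)$ of a type $j\in\{0,\dots,M-1\}$, a dial setting $r\in\mathbb Z_n^W$ and a load $\lambda$.

*Experts.* Draw $q\in\mathbb Z_n^W$ uniformly, and call the marks $(w,q_w)$ *hot*. Number the generalist $0$ and the specialists $1,\dots,M-1$. Their utilities are
$$V_0(j,r,\lambda)=k\,\mathbf 1[j=0]+\sum_{e\text{ hot}}\lambda(e),$$
$$V_i(j,r,\lambda)=nW\,\mathbf 1[j=i]+\sum_{w=1}^W\big((r_w-q_w)\bmod n\big)\qquad(i\ge1).$$

Let $\psi(j,r,\lambda)$ concatenate the indicator of $j$, the indicator of the marks $(w,r_w)$, and $\lambda$. Then $V_i=v_i\cdot\psi$ for nonnegative vectors $v_i$. Since $W\ge9^k\ge4k^2$, we have
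$$\|\psi\|^2\le1+W+4k^2K^{2k-1}\le W^2,$$
$$\|v_0\|^2=k^2+W\le W^8,\qquad \|v_i\|^2\le n^2W^2+Wn^3\le W^8\quad(i\ge1).$$
So we may take $B_1=W$ and $B_2=W^4$. The dimension in Lemma 3 is $M+2W^3+1\le W^4$.

*The correction.* Given $S$, let $\bar\lambda$ be the pointwise maximum of the listed loads, and let $\lambda^-=\max(\bar\lambda-1,0)$. By (6), the support of $\bar\lambda$ has at most $LK^{2k-1}<W$ marks. There are two cases.

- **(a)** If $S$ has no solution of type $0$, put $y(S)=(0,\vec0,\lambda^-)$.
- **(b)** Otherwise, at most $2M-3$ listed solutions have one of the other $M-1$ types. So some type $j\ge1$ occurs at most once. Let $r$ be its listed dial setting, or $\vec0$ if it does not occur. Among the $W$ marks $(w,r_w+1)$, choose one, $e$, outside the support of $\bar\lambda$. Let $r'$ be $r$ with that dial advanced by one, and put $y(S)=(j,r',\lambda^-+2k\,\mathbf 1_e)$.

All choices are made by a fixed rule, without reference to $q$.

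The new function is a load in both cases. At most one mark has value $2k$. For $1\le i\le2k-1$, a mark other than $e$ with new value at least $2k-i$ has $\bar\lambda\ge2k-(i-1)$. Hence at most $1+LK^{i-1}\le K^i$ marks have new value at least $2k-i$.

*Validity.* Let $h$ be the number of hot marks in the support of $\bar\lambda$. Any $k$ distinct marks are all hot with probability $n^{-k}$ or $0$. Therefore
$$\Pr[h\ge k]\le W^kn^{-k}=W^{-k}.$$
Suppose $h\le k-1$, and put $Z=\sum_{f\text{ hot}}\bar\lambda(f)$. Then $\sum_{f\text{ hot}}\lambda^-(f)=Z-h$. We check (5).

- In case (a), every listed solution has $V_0\le Z$, while $V_0(y(S))=k+Z-h\ge Z+1$.
- In case (b) with $e$ not hot, advancing the dial raises $V_j$ by exactly $1$. Solutions of other types have $V_j\le(n-1)W$, while $V_j(y(S))\ge nW$. So specialist $j$ satisfies (5).
- In case (b) with $e$ hot, every listed solution has $V_0\le k+Z$, while $V_0(y(S))=2k+Z-h\ge k+Z+1$.

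Lemma 3 thus applies with $p=W^{-k}$. It gives expected average cost at least
$$\frac{\sqrt\delta}{2MK^{10k}}\qquad\text{whenever }2T\le K^{2k^2}.\tag{7}$$

*Parameters.* Given $T$, choose $k=\lceil\sqrt{\ln(2T)/(2\ln K)}\,\rceil$. Then
$$K^{10k}\le(2M)^{10}\exp\big(8\sqrt{\ln(2M)\ln(2T)}\big),$$
which proves the bound on $\mathcal A_T$.

Given a large $D$, choose $k=\lfloor\ln D/(8\ln K)\rfloor$, so that $W^4\le D$, and take $T=\lfloor K^{2k^2}/2\rfloor$. By (7), the expected total cost is $\Omega(\sqrt\delta\,K^{2k^2-10k}/M)=D^{\Omega(\log D)}$. □

The separation is already present for two experts. Two suggestions force total effort $T^{1-o(1)}$, while five give $O(\sqrt T)$.

## 6 Other Forms of Feedback

### 6.1 Unobserved Effort

The Perceptrons of Goetschalckx *et al.* [2015] do not use $C_t$. An anonymous learner cannot do without it.

**Theorem 5.** *If corrections are reported without their costs, the minimax average cost is at least $\sqrt{\delta/2}/(4L)$, for every $M\ge2$ and every $L$.*

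*Proof.* Take orthonormal vectors $e_0$, $e_j$ and $f_{t,j}$, for $j\in[2L]$ and $t\le T$. In round $t$, solution $j$ has features $(e_j+f_{t,j})/\sqrt2$. Draw $J,J_1,\dots,J_T$ independently and uniformly from $[2L]$, and set
$$u_1^*=\sqrt{1-\delta}\,e_0+\sqrt\delta\,e_J,\qquad u^*_i=\sqrt{1-\delta}\,e_0+\sqrt{\delta/T}\sum_tf_{t,J_t}\quad(i\ge2).$$
Expert 1 arrives if $J_t=J$, and expert 2 otherwise. Either one submits $J_t$ exactly when it is unlisted, at cost equal to her gain. The learner's observations are independent of $J$. So each round has probability at least $1/(4L)$ that $J_t=J\notin S_t$, and such a round costs $\sqrt{\delta/2}$. □

### 6.2 Revealed Favorites

An interface might also record which listed solution the correcting expert liked best, taking the first in case of ties. For large populations, almost $2M$ suggestions are still needed.

**Theorem 6.** *Let $s\ge1$ be an integer and $b=\lceil e(s+1)^2\ln M\rceil$. Suppose $L<2(M-b)$, and every correction reveals the expert's favorite in the list. Then for fixed $M$, the minimax average cost is $\Omega(\sqrt\delta\;T^{-3/(2s+4)})$.*

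*Proof.* Use $m=M-b$ specialists and $b$ generalists. Choose sets $P_1,\dots,P_m$ of generalists such that none is contained in the union of at most $s$ others. This is a superimposed code [Kautz and Singleton, 1964]. To see that it exists, include each generalist in each set independently with probability $1/(s+1)$. The property fails with probability at most $m^{s+1}\exp(-b/(e(s+1)))<1$.

Let $n=\lceil4M(2T)^{1/(s+2)}\rceil$. The solutions are pairs $(j,r)\in[m]\times\mathbb Z_n$ with orthonormal features. Draw $q\in\mathbb Z_n^m$ uniformly. Specialist $j$ values $(j,r)$ at $1+((r-q_j)\bmod n)$. A generalist in $P_j$ values $(j,q_j-1)$ at $1$ and $(j,q_j)$ at $2$. All other values are $0$. We may take $B_1=1$ and $B_2=n^{3/2}$.

Some type $j$ occurs at most once in a given list. If it does not occur, specialist $j$ submits $(j,0)$, and her reported favorite is the first listed solution. If it occurs as $(j,r)$, the feedback is the favorite $(j,r)$ and the correction $(j,r+1)$. Specialist $j$ can give this feedback unless $q_j=r+1$.

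In that event, call a type $j'\ne j$ *active* if the list contains $(j',q_{j'}-1)$ or $(j',q_{j'})$. If at most $s$ types are active, some generalist in $P_j$ belongs to none of their sets. Her unique favorite is $(j,r)$, and she gains $1$ from the correction.

Thus the feedback is a function of the list, and some expert can give it except with probability at most
$$\frac1n\Big(\frac{2L}n\Big)^{s+1}\le\Big(\frac{4M}n\Big)^{s+2}\le\frac1{2T}.$$
The proof of Lemma 3, with such an expert designated, gives expected average cost at least $\sqrt\delta/(2Mn^{3/2})$. □

## 7 Conclusions

A list of $O(M)$ suggestions can replace the user identifier in multitask coactive learning, at the price of a factor $O(\sqrt{\log M})$ in effort. The shortest list that allows vanishing average effort has exactly $M$ entries. The shortest list that allows a polynomial rate is strictly longer, with between $2M-1$ and $5M$ entries. Better bounds on $\alpha_L$ would lower the upper end directly, since for fixed $M$ the proof of Theorem 2 needs only $M\alpha_L<1$.

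Three questions remain open: the exact position of this second threshold, the exact rate between the bounds of Theorems 3 and 4, and whether a polynomial-time learner can match `committee`.

## References

[Asadi *et al.*, 2018] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

[Cavallanti *et al.*, 2010] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Linear algorithms for online multitask classification. *JMLR*, 11:2901–2934, 2010.

[Cesa-Bianchi *et al.*, 2022] N. Cesa-Bianchi, P. Laforgue, A. Paudice, and M. Pontil. Multitask online mirror descent. *TMLR*, 2022.

[Charikar *et al.*, 2025] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. In *STOC*, 2025.

[Charikar *et al.*, 2026] M. Charikar, P. Ramakrishnan, and K. Wang. An exposition of five candidates suffice for a majority. arXiv:2606.14666, 2026.

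[Colinot and Newman, 2026] P. Colinot and A. Newman. Elections, fractional dichromatic number and domination in tournaments and digraphs. arXiv:2609.35186, 2026.

[Csiszár, 1975] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1), 1975.

[Dewasurendra, 2026] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

[Elkind *et al.*, 2015] E. Elkind, J. Lang, and A. Saffidine. Condorcet winning sets. *Social Choice and Welfare*, 44(3), 2015.

[Goetschalckx *et al.*, 2015] R. Goetschalckx, A. Fern, and P. Tadepalli. Multitask coactive learning. In *IJCAI*, 2015.

[Gollapudi *et al.*, 2021] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*, 2021.

[Gupta *et al.*, 2026] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

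[Jiang *et al.*, 2020] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

[Kautz and Singleton, 1964] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4), 1964.

[Moran *et al.*, 2023] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

[Raman and Joachims, 2013] K. Raman and T. Joachims. Learning socially optimal information systems from egoistic users. In *ECML/PKDD*, 2013.

[Sakaue, 2026] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

[Shivaswamy and Joachims, 2012] P. Shivaswamy and T. Joachims. Online structured prediction via coactive learning. arXiv:1205.4213, 2012.

[Song *et al.*, 2025] H. Song, T. Nguyen, and Y.-S. Lin. A few good choices. arXiv:2506.22133, 2025.
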